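\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\one{{\bf 1}}
\def\sg{\operatorname{sg}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Pontryagin principles for discontinuous vector fields]{On the continuity of the vector field in Pontryagin principles in infinite horizon and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the weak Pontryagin principle for infinite-horizon discrete-time problems with qualified control constraints, when the data are differentiable only along the optimal process. We show that the principles of Blot and Ngo need continuity of the vector field only on suitable windows of time. Under an exponential growth bound, neither continuity nor invertibility is needed if the linearized system is null controllable, with uniform estimates, on a set of windows of positive lower density. We then delete both assumptions, without any controllability condition, for periodic solutions of periodic problems, and almost surely for stationary problems with a logarithmic moment. Finally we characterize the sets of dates at which continuity can be dropped. This characterization concerns uniformly differentiable problems with interior controls, uniformly invertible state Jacobians, noninjective control Jacobians and a discount factor above an explicit bound.
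\end{abstract}
\maketitle

\section{Introduction}
This paper is about the amount of continuity that the vector field must have for the weak principle of Pontryagin to hold in infinite horizon and discrete time. We work with the problems of Blot and Ngo \cite{BN}.
\vskip1mm
For $t\in\N$ we are given an open set $X_t\subset\R^n$, a set $U_t\subset\R^d$, and mappings $f_t:X_t\times\R^d\to\R^n$ and $\phi_t:X_t\times\R^d\to\R$. The state obeys one of the two systems
\begin{itemize}
\item[(Di)] $x_{t+1}\le f_t(x_t,u_t)$ (coordinate by coordinate), $t\in\N$;
\item[(De)] $x_{t+1}=f_t(x_t,u_t)$, $t\in\N$.
\end{itemize}
Fix $\sigma\in X_0$ and $k\in\{i,e\}$. A process $(z_t)=(x_t,u_t)\in\prod_t(X_t\times U_t)$ is admissible if it satisfies (Dk) and $x_0=\sigma$. One looks for an admissible process $(\hat z_t)=(\hat x_t,\hat u_t)$ with one of the following properties.
\begin{itemize}
\item[$(P^1_k)$] It maximizes $\sum_{t=0}^\infty\phi_t(z_t)$ among the admissible processes for which this series converges.
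\item[$(P^2_k)$] $\limsup_{h\to\infty}\sum_{t=0}^h(\phi_t(\hat z_t)-\phi_t(z_t))\ge0$ for each admissible $(z_t)$.
\item[$(P^3_k)$] $\liminf_{h\to\infty}\sum_{t=0}^h(\phi_t(\hat z_t)-\phi_t(z_t))\ge0$ for each admissible $(z_t)$.
\end{itemize}

The principles of \cite{BN} require differentiability only at the points $\hat z_t$. Each of them assumes that $D_1f_t(\hat z_t)$ is invertible or satisfies a positivity condition. For (De), \cite[Theorem 4.8]{BN} also assumes that every $f_t$ is continuous near $\hat z_t$. This last assumption comes from the method, which combines the reduction to finite horizon of \cite{BCh} with a multiplier rule of Halkin's type \cite{Ha,Bl}. Such rules are false for discontinuous equality constraints \cite{Fe}.

The later results on (De) that we know use more regularity. Bachir and Blot \cite{BB1,BB2} work in Banach spaces and replace invertibility by surjectivity conditions, with continuously differentiable vector fields. Aseev, Krastanov and Veliov \cite{AKV}, and Dom\'inguez Corella and Hern\'andez-Lerma \cite{DH}, obtain a normal principle with an explicit adjoint sequence and without invertibility. Their data are differentiable along neighboring trajectories, and a series of derivatives along these trajectories is assumed to converge.
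\vskip1mm
The paper is organized as follows.

Section 2 contains the standing assumption (H) and four lemmas. Assumption (H) consists of differentiability of $f_t$ and $\phi_t$ at $\hat z_t$, and of conditions on the control constraints taken from \cite{BN}. In particular the equality constraints on the controls, if there are any, remain continuous.

In Section 3 we keep a rank condition, and we show that continuity of $f_t$ is needed only on certain windows of time (Theorem \ref{th32}). This result contains Theorems 3.1, 3.2, 4.3, 4.7 and 4.8 of \cite{BN}.

In Section 4 the vector field may be discontinuous at every date and its Jacobians may be singular. Under an exponential growth bound, we obtain a normal principle when the linearized system is null controllable, with uniform estimates, on windows of positive lower density (Theorem \ref{th41}). For stationary problems with a logarithmic moment, the principle holds almost surely with no condition of continuity, invertibility, positivity or controllability (Theorem \ref{th42}). For an optimal steady state or cycle of an autonomous problem, (H) alone suffices (Corollary \ref{cor43}). The perturbed processes that we use need not rejoin the optimal one. Their error is reduced again and again along the infinite horizon.

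In Section 5 we prove a converse. We fix the linearization and the set of dates at which $f_t$ may be discontinuous. We then give a necessary and sufficient condition for the principle to hold in all uniformly differentiable problems with interior controls (Theorem \ref{th52}). Here the Jacobians are bounded, the state Jacobians have bounded inverses, the control Jacobians are not injective, and the discount factor exceeds an explicit bound. Two examples show that the logarithmic moment cannot be weakened, and that optimality in all the finite-horizon problems does not suffice for the results of Section 4.
\vskip1mm
Several ideas are borrowed. The repeated correction is the iteration of Lyusternik and Graves \cite{Gr}, with one step performed on each window. It yields a calmness property in the sense of Clarke \cite{Cl}. Controllability with positive probability was used for stationary linear systems by Bougerol \cite{Bo}. The rare small pushes of Section 5 are in the spirit of Millionshchikov's method of rotations \cite{Mi}.

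\section{Notation and preliminary results}
Norms are Euclidean, covectors are rows, $\N_*=\N\setminus\{0\}$, and $\one\in\R^n$ has all its coordinates equal to $1$. A \emph{window} is a set of dates $[a,b)=\{a,\dots,b-1\}$ with $a<b$. The \emph{lower density} of $G\subset\N$ is $\liminf_{T}T^{-1}\,{\rm card}(G\cap[0,T))$.

Throughout, $(\hat z_t)$ is a solution of one of the problems $(P^j_k)$. In Sections 3 and 4 we use only the following consequence of optimality, which is valid for $j=1,2,3$.
\begin{itemize}
\item[(O)] There is no admissible process for which $\sum_t(\phi_t(z_t)-\phi_t(\hat z_t))$ converges to a positive number.
\end{itemize}

We suppose that, near $\hat u_t$, the set $U_t$ coincides with
$$\{u\in\R^d: g^l_t(u)\ge0\ \ (1\le l\le m_i),\ \ e_t(u)=0\},$$
where $g_t^l:\R^d\to\R$ and $e_t:\R^d\to\R^{m_e}$. Interior controls correspond to $m_i=m_e=0$. We set $I_t=\{l:g_t^l(\hat u_t)=0\}$. The letter $D$ denotes the Fr\'echet or G\^ateaux differential at $\hat z_t$ or at $\hat u_t$, and we set $A_t=D_1f_t$, $B_t=D_2f_t$.

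\emph{Assumption} (H) means that (Q) holds together with (F) or (G).
\begin{itemize}
\item[(Q)] For all $t$ there is $\bar v_t$, $|\bar v_t|\le1$, with $De_t\bar v_t=0$ and $Dg_t^l\bar v_t>0$ for $l\in I_t$.
\item[(F)] For all $t$, the mappings $f_t$, $\phi_t$, $e_t$ and $g^l_t$ ($l\in I_t$) are Fr\'echet differentiable at $\hat z_t$ or $\hat u_t$. The other $g_t^l$ are lower semicontinuous at $\hat u_t$. Moreover $e_t$ is continuous near $\hat u_t$ and $De_t$ is onto.
\item[(G)] The system is (Di), $m_e=0$, and all the $f_t$, $\phi_t$, $g_t^l$ are G\^ateaux differentiable at $\hat z_t$ or $\hat u_t$.
\end{itemize}
By \cite[Lemmas 4.1 and 4.4]{BN}, (Q) is equivalent to the separation conditions used in that paper.

\begin{definition}\label{def21}
We say that \emph{the Pontryagin principle holds} if there are $\lambda_0\in\R$, covectors $p_t\in\R^{n*}$ ($t\in\N_*$), and $\nu_t\in\R^{m_e*}$, $\mu_t^l\in\R$ ($t\in\N$, $l\in I_t$) such that:
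\begin{itemize}
\item[(NN)] $(\lambda_0,p_1)\ne(0,0)$.
\item[(Si)] $\lambda_0\ge0$ and $\mu^l_t\ge0$; for (Di), also $p_t\ge0$.
\item[(S$\ell$)] $p^\alpha_{t+1}(f_t^\alpha(\hat z_t)-\hat x^\alpha_{t+1})=0$ for $t\in\N$ and $1\le\alpha\le n$.
\item[(AE)] $p_t=p_{t+1}A_t+\lambda_0D_1\phi_t$ for $t\in\N_*$.
\item[(WM)] $p_{t+1}B_t+\lambda_0D_2\phi_t+\nu_tDe_t+\sum_{l\in I_t}\mu_t^lDg_t^l=0$ for $t\in\N$.
\end{itemize}
\end{definition}

These are the conclusions of \cite{BN}. We introduce the polyhedral cones
$$C_t=\{v:De_tv=0,\ Dg_t^lv\ge0\ (l\in I_t)\}.$$
For $t\ge1$ we put $\hat y_t=f_{t-1}(\hat z_{t-1})$. We set $K_t=\{0\}$ for (De), and
$$K_t=\{w\in\R^n:w^\alpha\ge0\text{ whenever }\hat y_t^\alpha=\hat x_t^\alpha\}$$
for (Di). By Farkas' lemma, when $\lambda_0\ge0$, conditions (Si), (S$\ell$) and (WM) amount to
\begin{equation}\label{eq21}
(p_{t+1}B_t+\lambda_0D_2\phi_t)v\le0\quad(v\in C_t),\qquad p_{t+1}w\ge0\quad(w\in K_{t+1})
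\end{equation}
for all $t\in\N$. We denote by $P_t$ the closed cone of the $p_{t+1}$ which satisfy \eqref{eq21} with $\lambda_0=0$.

A \emph{variation} on $[a,b)$ is a solution of
$$\xi_{t+1}=A_t\xi_t+B_tv_t-w_{t+1},\qquad v_t\in C_t,\quad w_{t+1}\in K_{t+1}\qquad(a\le t<b).$$
Its \emph{gain} is $\sum_{t=a}^{b-1}D\phi_t(\xi_t,v_t)$. It is \emph{closed} if $a=0$ and $\xi_0=\xi_b=0$. Let $R(a,b)$ be the polyhedral cone of the values $\xi_b$ which can be reached from $\xi_a=0$. The window $[a,b)$ is \emph{controllable} if $R(a,b)=\R^n$. It is \emph{null controllable} if each $\xi_a\in\R^n$ starts a variation with $\xi_b=0$. We add the words \emph{with bound $M$} if all the vectors $\xi_t,v_t,w_{t+1}$ can be taken of norm at most $M|\xi_a|$. Such an $M$ always exists, since $\xi_a$ is a nonnegative combination of the basis vectors and their opposites.

Finally we write $\Phi(b,a)=A_{b-1}\cdots A_a$ and $\Phi(a,a)=I$. Using variations which act at a single date, we see that
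\begin{equation}\label{eq22}
q\le0\text{ on }R(0,T)\quad\Longrightarrow\quad q\,\Phi(T,t+1)\in P_t\quad(0\le t<T).
\end{equation}

The first lemma is Halkin's fixed point argument \cite{Ha}. Here and below, $o(s)$ refers to $s\downarrow0$.

\begin{lemma}\label{lem22}
Let $H(x,u)$ be a mapping between finite-dimensional spaces which is continuous near $0$ and Fr\'echet differentiable at $0$. Assume that $H(0)=0$ and that $D_2H(0)$ is onto. If $DH(0)(\xi,v)=0$ and $x^s=s\xi+o(s)$, then there is $u^s=sv+o(s)$ with $H(x^s,u^s)=0$ for small $s>0$.
\end{lemma}
\begin{proof}
Let $S$ be a linear right inverse of $D_2H(0)$. On the closed unit ball, the continuous mappings $\zeta\mapsto\zeta-s^{-1}H(x^s,sv+sS\zeta)$ tend uniformly to $0$. By Brouwer's theorem they have fixed points $\zeta^s$, and $\zeta^s\to0$. Take $u^s=sv+sS\zeta^s$.
\end{proof}

We fix $\beta>0$ and set $F_t=(f_t,\beta^{-t}\phi_t)$. The number $\beta$ is only a normalization; in a discounted problem it is natural to take the discount factor. A pair $(x,u)\in X_t\times U_t$ is said to \emph{follow} $y\in\R^n$ if $x\le y$ in the case (Di), and if $x=y$ in the case (De). The next lemma allows us to treat (F) and (G) together.

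\begin{lemma}\label{lem23}
Assume {\rm (H)}.
\begin{itemize}
\item[(a)] For $t,m\in\N_*$ there is $\rho_t(m)>0$ with the following property. If $0<s\le\rho_t(m)$, and if $\eta\in\R^n$, $w\in K_t$, $v\in C_t$ have norms at most $s$, then some $z$ which follows $\hat y_t+\eta$ satisfies
$$|F_t(z)-F_t(\hat z_t)-DF_t(\eta-w,v)|\le s/m.$$
\item[(b)] For $t\in\N_*$ there is $\ell_t\ge\max(1,\|DF_t\|)$ such that, if $|\eta|\le s\le1/\ell_t$, then some $z$ which follows $\hat y_t+\eta$ satisfies $|F_t(z)-F_t(\hat z_t)|\le\ell_ts$.
\item[(c)] For $v\in C_0$ there is $u^s\in U_0$ with $F_0(\sigma,u^s)=F_0(\hat z_0)+sDF_0(0,v)+o(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Assume first (F). Let $v\in C_t$ and $\delta>0$. Lemma \ref{lem22} provides zeros of $e_t$ of the form $\hat u_t+s(v+\delta\bar v_t)+o(s)$. For small $s$ they satisfy the active inequalities by (Q), and the other ones by lower semicontinuity. Since $\delta$ is arbitrary, $s^{-1}{\rm dist}(\hat u_t+sv,U_t)\to0$. These functions of $v$ are $1$-Lipschitz, so the convergence is uniform on the unit ball of $C_t$.

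Now let $\eta,w,v$ have norms at most $s$. We can choose $u\in U_t$ with $u=\hat u_t+v+o(s)$, uniformly in $v$, and we take $x=\hat x_t+\eta-w$. For small $s$ the pair $(x,u)$ follows $\hat y_t+\eta$, because $\hat y_t-\hat x_t+w$ is nonnegative for (Di) and zero for (De). Fr\'echet differentiability gives the estimate.

Assume now (G). Let $\Sigma$ be the compact set of the triples of $\R^n\times K_t\times C_t$ whose components have norms at most $1$. Fix a finite $\delta$-net in $\Sigma$. Write the given triple as $s(\eta,w,v)$ with $(\eta,w,v)\in\Sigma$, choose $(\eta',w',v')$ in the net at distance at most $\delta$, and set
$$z=(x,u)=\hat z_t+s(\eta'-w'-\delta\one,\ v'+\delta\bar v_t).$$
Only finitely many half-lines occur. Hence G\^ateaux differentiability and (Q) show that, for small $s$ and uniformly on $\Sigma$, we have $z\in X_t\times U_t$ and $F_t(z)=F_t(\hat z_t)+DF_t(z-\hat z_t)+o(s)$. For small $s$ we also have
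$$\hat y_t+s\eta-x=(\hat y_t-\hat x_t+sw')+s(\eta-\eta'+\delta\one)\ge0.$$
Finally $|z-\hat z_t-s(\eta-w,v)|\le(4+\sqrt n)\delta s$. It suffices to choose $\delta$, and then $\rho_t(m)$, small enough.

(b) Use (a) with $m=1$, $w=0$, $v=0$, and take $\ell_t=\max(1+\|DF_t\|,1/\rho_t(1))$.

(c) Repeat the proof of (a), keeping $x=\sigma$.
\end{proof}

In the sequel $\ell_t$ and $\rho_t(m)$ denote any numbers with the properties (a) and (b). For (De) with interior controls they are, respectively, a pointwise Lipschitz constant and a radius in the definition of differentiability.

\begin{lemma}\label{lem24}
Assume {\rm (H)}, and consider a variation on $[0,T)$ with $\xi_0=0$. For small $s>0$ there are $z^s_t\in X_t\times U_t$ $(0\le t<T)$ such that $x_0^s=\sigma$, each $z_t^s$ with $t\ge1$ follows $f_{t-1}(z^s_{t-1})$, and
$$F_t(z_t^s)=F_t(\hat z_t)+sDF_t(\xi_t,v_t)+o(s).$$
In particular $f_{T-1}(z^s_{T-1})=\hat y_T+s(\xi_T+w_T)+o(s)$.
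\end{lemma}
\begin{proof}
Lemma \ref{lem23}(c) gives $z_0^s$. If $z^s_{t-1}$ is built, then $\eta^s:=f_{t-1}(z^s_{t-1})-\hat y_t$ equals $s(\xi_t+w_t)+o(s)$. Apply Lemma \ref{lem23}(a) to the triple $(\eta^s,sw_t,sv_t)$, which is $O(s)$.
\end{proof}

\begin{lemma}\label{lem25}
Assume that no closed variation has a positive gain. Assume also that, for infinitely many $t$, either $[0,t)$ is controllable or some window $[t,b)$ is null controllable. Then the Pontryagin principle holds with $\lambda_0=1$.
\end{lemma}
\begin{proof}
Maximizing the gain over the closed variations on $[0,T)$ is a linear program of value $0$. By duality there are $p_1^T,\dots,p^T_T$ such that
$$\sum_{t=0}^{T-1}\big(D\phi_t(\xi_t,v_t)+p^T_{t+1}(A_t\xi_t+B_tv_t-w_{t+1}-\xi_{t+1})\big)\le0$$
for all $\xi_1,\dots,\xi_{T-1}\in\R^n$, $v_t\in C_t$ and $w_{t+1}\in K_{t+1}$, where $\xi_0=\xi_T=0$. This gives (AE) and \eqref{eq21} for $t<T$, with $\lambda_0=1$. By summation, every variation on a window $[a,b)\subset[0,T)$ satisfies
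$$p^T_b\xi_b+\text{gain}\le p_a^T\xi_a.$$
When $a=0$ we require here $\xi_0=0$, and the right-hand side is $0$.

Let $t\ge1$ be one of the dates of the statement. For each basis vector and for its opposite, fix a variation which goes from $\xi_0=0$ to this vector at time $t$, or from this vector at time $t$ to $0$, according to the case. The last inequality shows that $(p^T_t)_T$ is bounded. By (AE) the same is true at all earlier dates, hence at all dates. A diagonal extraction ends the proof.
\end{proof}

\section{Weak Pontryagin principles with continuity on some windows}
In this section we use the following rank condition.
\begin{itemize}
\item[(R)] For all $t\in\N_*$, if $p\in P_t$ and $pA_t=0$, then $p=0$.
\end{itemize}
For (De) it means $A_t\R^n+B_tC_t=\R^n$, which is the finite-dimensional form of assumption (A4) of \cite{BB1}.

\begin{lemma}\label{lem31}
Under {\rm (R)}, if infinitely many windows $[0,T)$ are not controllable, then the Pontryagin principle holds with $\lambda_0=0$.
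\end{lemma}
\begin{proof}
For such a $T$, choose $q\ne0$ with $q\le0$ on $R(0,T)$, and set $p_t^T=q\Phi(T,t)$. By \eqref{eq22}, $p^T_{t+1}\in P_t$. By (R) and compactness there are constants $c_t$ with $|p|\le c_t|pA_t|$ on $P_t$. Hence $|p^T_{t+1}|\le c_t|p_t^T|$ for $1\le t<T$. It follows that $p_1^T\ne0$, and we normalize so that $|p^T_1|=1$. Each sequence $(p_t^T)_T$ is then bounded, and a diagonal extraction gives the result.
\end{proof}

\begin{theorem}\label{th32}
Let $(\hat z_t)$ solve $(P^j_k)$, where $j\in\{1,2,3\}$ and $k\in\{i,e\}$. Assume {\rm (H)} and {\rm (R)}. If $k=e$, assume moreover that there are windows $[a,b)$, with $b$ arbitrarily large, such that:
\begin{itemize}
\item[(i)] $R(a,b)=R(0,b)$.
\item[(ii)] For $a\le t<b$, $f_t$ is continuous near $\hat z_t$.
\end{itemize}
Then the Pontryagin principle holds.
\end{theorem}
\begin{proof}
By Lemma \ref{lem31} we may suppose that $[0,T)$ is controllable for all large $T$. By Lemma \ref{lem25} it suffices to exclude a closed variation with positive gain. Suppose that there is one. It can be prolonged by zeros to any longer window.

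\emph{Case $k=i$.} We may assume that it is defined on a controllable window $[0,T)$. Add to it a small multiple of a variation which goes from $0$ to $\one$. The gain stays positive, and now $\xi_T=\delta\one$ with $\delta>0$. For small $s$ the points of Lemma \ref{lem24} satisfy
$$f_{T-1}(z^s_{T-1})-\hat x_T=(\hat y_T-\hat x_T+sw_T)+s\delta\one+o(s)\ge0.$$
So we can continue with $\hat z_t$ for $t\ge T$. The criterion changes by $s$ times the gain plus $o(s)$, which contradicts (O).

\emph{Case $k=e$.} We may assume that the variation is defined on $[0,b)$, where $[a,b)$ is as in the statement and $R(a,b)=\R^n$. Starting from $\xi_a=0$, the effect at time $b$ of the controls $\bar v_a,\dots,\bar v_{b-1}$ can be cancelled by adding controls of the cones $C_t$. This gives a variation on $[a,b)$ from $0$ to $0$ with controls in $\bar v_t+C_t$. Adding a small multiple of it, we may suppose that
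\begin{equation}\label{eq31}
Dg^l_tv_t>0\qquad(a\le t<b,\ l\in I_t).
\end{equation}
Lemma \ref{lem24} on $[0,a)$ leads to a state $x_a^s=\hat x_a+s\xi_a+o(s)$. If $a=0$ we take $x_a^s=\sigma$. Consider the mapping
$$(x_a;u_a,\dots,u_{b-1})\mapsto(x_b-\hat x_b,\ e_a(u_a),\dots,e_{b-1}(u_{b-1})),$$
where $x_b$ is computed from (De). It is continuous near the optimal values and Fr\'echet differentiable there. Its differential with respect to the controls is onto, because each $De_t$ is onto, $C_t\subset\ker De_t$, and $R(a,b)=\R^n$. Lemma \ref{lem22} gives controls $u_t^s=\hat u_t+sv_t+o(s)$ which satisfy $e_t(u_t^s)=0$ and lead from $x^s_a$ to $\hat x_b$. By \eqref{eq31} and (F) they belong to $U_t$ for small $s$. Continuing with $\hat z_t$ for $t\ge b$, we contradict (O) as before.
\end{proof}

\begin{remark}
Condition (R) holds if the $A_t$ are invertible. For (Di) it also holds if the $A_t$ are nonnegative with positive diagonal, since the elements of $P_t$ are nonnegative. Thus Theorem \ref{th32} gives Theorems 3.1, 3.2 and 4.3 of \cite{BN}, without their semicontinuity assumptions. With $a=0$ it gives Theorem 4.8 of \cite{BN}.

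In Theorem 4.7 of \cite{BN}, a coordinate with $f_t^\alpha(\hat z_t)>\hat x^\alpha_{t+1}$ is only lower semicontinuous and G\^ateaux differentiable. Replace it by $\min(f^\alpha_t,c)$, where $\hat x_{t+1}^\alpha<c<f_t^\alpha(\hat z_t)$. This function is constant near $\hat z_t$, so (F) holds, and $(\hat z_t)$ is still a solution. Neither (R) nor the conclusion is changed, because $p^\alpha_{t+1}=0$ in both. So this theorem is covered too.

For (De) with interior controls and constant $A_t$, $B_t$, every window of length $n$ satisfies (i), by the Cayley--Hamilton theorem. The dates of continuity can then be arbitrarily sparse.
\end{remark}

\section{Weak Pontryagin principles without continuity}
From now on the $f_t$ may be discontinuous in every neighborhood of $\hat z_t$, at every date. Condition (R) is not assumed.

\begin{theorem}\label{th41}
Let $(\hat z_t)$ solve $(P^j_k)$, where $j\in\{1,2,3\}$ and $k\in\{i,e\}$. Assume {\rm (H)}. Assume that there are $\beta>0$, $N\in\N_*$, $M\ge1$ and a set $G\subset\N_*$ of positive lower density such that:
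\begin{itemize}
\item[(i)] $\sup_{T\ge1}T^{-1}\sum_{t=1}^T\log\ell_t<\infty$.
\item[(ii)] For $t\in G$, the window $[t,t+N)$ is null controllable with bound $M$.
\item[(iii)] When $\tau$ ranges over $G+\{0,\dots,N\}$, we have $\ell_\tau\le M$, and $\inf_\tau\rho_\tau(m)>0$ for each $m$.
\end{itemize}
Then the Pontryagin principle holds with $\lambda_0=1$.
\end{theorem}
\begin{proof}
Whenever we choose a pair $z_\tau$, it follows the current value $y_\tau$, and we set $y_{\tau+1}=f_\tau(z_\tau)$.
\vskip1mm
\emph{Step 1: one window reduces the error.} Let $0<\delta\le1$. We claim that there is $r>0$ with the following property. If $t\in G$, $0<s\le r$ and $|y_t-\hat y_t|\le s$, then we can choose $z_t,\dots,z_{t+N}$ so that
\begin{equation}\label{eq41}
|y_{t+N+1}-\hat y_{t+N+1}|\le\delta s,\qquad|F_\tau(z_\tau)-F_\tau(\hat z_\tau)|\le6M^2s\quad(t\le\tau\le t+N).
\end{equation}
Take an integer $m\ge3(N+1)M^{N+1}/\delta$, and set $r=\inf_\tau\rho_\tau(m)/(3M)$, with $\tau$ as in (iii). By (ii) there is a variation from $\xi_t=y_t-\hat y_t$ to $\xi_{t+N}=0$ whose vectors have norms at most $Ms$. Complete it by setting $w_t$, $v_{t+N}$, $w_{t+N+1}$ and $\xi_{t+N+1}$ equal to zero. Put
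$$d_\tau=|y_\tau-\hat y_\tau-\xi_\tau-w_\tau|,$$
so that $d_t=0$. If $d_\tau\le s$, the three vectors $y_\tau-\hat y_\tau$, $w_\tau$, $v_\tau$ have norms at most $3Ms$. Lemma \ref{lem23}(a) then gives $z_\tau$ with
\begin{equation}\label{eq42}
|F_\tau(z_\tau)-F_\tau(\hat z_\tau)-DF_\tau(\xi_\tau,v_\tau)|\le Md_\tau+3Ms/m.
\end{equation}
Since $A_\tau\xi_\tau+B_\tau v_\tau=\xi_{\tau+1}+w_{\tau+1}$, we obtain $d_{\tau+1}\le Md_\tau+3Ms/m$. By induction,
$$d_\tau\le3(N+1)M^{N+1}s/m\le\delta s\qquad(t\le\tau\le t+N+1).$$
So the construction can be carried out, and \eqref{eq41} follows from this bound and \eqref{eq42}.
\vskip1mm
\emph{Step 2: the total cost of an error is proportional to its size.} Fix $T\ge1$. We claim that there is a constant $c_T$ such that, if $s>0$ is small and $|y_T-\hat y_T|\le s$, then we can choose $(z_t)_{t\ge T}$ with
\begin{equation}\label{eq43}
\sum_{t\ge T}|\phi_t(z_t)-\phi_t(\hat z_t)|\le c_Ts.
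\end{equation}
Go through the elements $t\ge T$ of $G$ in increasing order. Keep the first one, and then each one which exceeds the last kept element by more than $N$. The set $G'$ so obtained has positive lower density. Let $\iota(t)$ be the number of the $t'\in G'$ with $t'+N<t$. There are positive constants $\gamma,c,c'$ such that $\iota(t)\ge\gamma t-c'$ and $\ell_1\cdots\ell_t\le e^{ct}$ for all $t\ge1$.

Set $\bar\beta=\max(1,\beta)$. Choose $\delta\in(0,1)$ with $\bar\beta e^c\delta^\gamma\le1/2$, and take the corresponding $r$ of Step 1. For $t\ge T$ put $s_t=s\,\ell_T\cdots\ell_{t-1}\,\delta^{\iota(t)}$. Then $s_T=s$ and
\begin{equation}\label{eq44}
\bar\beta^t\ell_ts_t\le\delta^{-c'}2^{-t}s.
\end{equation}
If $s\le\delta^{c'}\min(1,r)$, it follows that $s_t\le\min(r,1/\ell_t)$ for all $t\ge T$.

Suppose that the construction has reached a date $t$ with $|y_t-\hat y_t|\le s_t$. If $t\in G'$, we apply Step 1 with $s_t$ and pass to the date $t+N+1$, so that $\iota$ increases by one. If $t\notin G'$, we apply Lemma \ref{lem23}(b) with $s_t$ and pass to $t+1$, and $\iota$ does not change. In both cases the same inequality holds at the new date. The left-hand side of \eqref{eq43} is at most
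$$6M^2(N+1)\bar\beta^N\sum_{t\ge T}\bar\beta^t\ell_ts_t,$$
so \eqref{eq44} proves the claim.
\vskip1mm
\emph{Step 3: conclusion.} Suppose that a closed variation on $[0,T)$ has a gain $\gamma_0>0$. After prolonging it by one zero step we have $\xi_T=w_T=0$. Lemma \ref{lem24} gives $z^s_0,\dots,z^s_{T-1}$, which increase the criterion by $s\gamma_0+o(s)$ and lead to $y_T=\hat y_T+o(s)$. Apply Step 2 with $|y_T-\hat y_T|+s^2$ in place of $s$. We obtain an admissible process for which the series in (O) converges absolutely to $s\gamma_0+o(s)$. This contradicts (O). By (ii), Lemma \ref{lem25} applies.
\end{proof}

In the stationary case the controllability assumption can be removed as well. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and let $\theta:\Omega\to\Omega$ preserve $\mathbb P$; it need not be ergodic or invertible. Let $A,B,\Gamma,\Gamma'$ be measurable matrix-valued functions on $\Omega$. Let $\ell:\Omega\to[1,\infty)$ and $\rho(\cdot,m):\Omega\to(0,\infty)$, $m\in\N_*$, be measurable.

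\begin{theorem}\label{th42}
Assume that $\log\ell$ is integrable. Then almost every $\omega\in\Omega$ has the following property. Let $(\hat z_t)$ be a solution of any problem $(P^j_k)$ which satisfies {\rm (H)} and the two conditions below.
\begin{itemize}
\item[(i)] For $t\in\N$, $A_t=A(\theta^t\omega)$, $B_t=B(\theta^t\omega)$, $C_t=\{v:\Gamma(\theta^t\omega)v\ge0\}$ and $K_{t+1}=\{w:\Gamma'(\theta^t\omega)w\ge0\}$.
\item[(ii)] For some $\beta>0$, one can take $\ell_t=\ell(\theta^t\omega)$ and $\rho_t(m)=\rho(\theta^t\omega,m)$ for all $t,m\in\N_*$.
\end{itemize}
Then the Pontryagin principle holds. If some window $[0,N)$ is null controllable, it holds with $\lambda_0=1$.
\end{theorem}
\begin{proof}
We first list four properties which hold almost surely and do not depend on the problem.

(1) The averages of $\log\ell(\theta^t\omega)$ are bounded, by Birkhoff's theorem.

(2) Let $r(\omega)$ be the limit of the nonincreasing ranks of $A(\theta^{T}\omega)\cdots A(\omega)$. Then $r\le r\circ\theta$, and these two functions have the same integral. So $r(\theta^t\omega)$ is almost surely independent of $t$.

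(3) Choose $\rho_{i,m}>0$ with $\mathbb P(\rho(\cdot,m)<\rho_{i,m})\le2^{-i-m}$, and set
$$Y_i=\{\omega:\rho(\omega,m)\ge\rho_{i,m}\text{ for all }m\}.$$
Then $\mathbb P(Y_i)\ge1-2^{-i}$. By the Borel--Cantelli lemma, almost surely each point $\theta^\tau\omega$ belongs to $Y_i$ for all large $i$.

(4) For $N,M,i\in\N_*$, let $\Omega_{N,M,i}$ be the set of the $\omega$ for which the linear system defined by (i) is null controllable on $[0,N)$ with bound $M$, and for which $\ell(\theta^\tau\omega)\le M$ and $\theta^\tau\omega\in Y_i$ when $0\le\tau\le N$. By the Tarski--Seidenberg theorem the first condition is semialgebraic in finitely many matrices, so $\Omega_{N,M,i}$ is measurable. The frequency of the visits to a measurable set converges almost surely to the conditional probability of this set given the invariant sets, and this limit is positive at almost every point of the set. So, almost surely, $\omega$ returns with positive frequency to each set $\Omega_{N,M,i}$ which contains it.

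Fix $\omega$ with these properties. Suppose first that some $[0,N)$ is null controllable. By (3), $\omega\in\Omega_{N,M,i}$ for some $M$ and $i$. By (1) and (4), Theorem \ref{th41} applies with $G=\{t\ge1:\theta^t\omega\in\Omega_{N,M,i}\}$.

Suppose now that no $[0,T)$ is null controllable. For each $T$ there is $\xi$ with $\Phi(T,0)\xi\notin R(0,T)$. Since $R(0,T)$ is a closed convex cone, there is $q$ with $q\le0$ on $R(0,T)$ and $q\Phi(T,0)\xi>0$. Set $p_t^T=q\Phi(T,t)$ for $0\le t\le T$, and normalize so that $|p_0^T|=1$. By \eqref{eq22}, $p^T_{t+1}\in P_t$.

For fixed $t$, the row space of $\Phi(T,t)$ decreases with $T$. So it equals a fixed space $V_t$, of dimension $r(\theta^t\omega)$, when $T$ is large. We have $V_t\Phi(t,0)=V_0$. By (2), the mapping $p\mapsto p\Phi(t,0)$ is therefore an isomorphism of $V_t$ onto $V_0$. For large $T$ it sends $p_t^T\in V_t$ to $p_0^T$, so $(p_t^T)_T$ is bounded. A diagonal extraction gives $(p_t)_{t\ge0}$ with $|p_0|=1$, $p_t=p_{t+1}A_t$ and $p_{t+1}\in P_t$. Since $p_0=p_1A_0$, we have $p_1\ne0$. The principle holds with $\lambda_0=0$.
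\end{proof}

\begin{corollary}\label{cor43}
Suppose that $X_t$, $U_t$, $g_t^l$, $e_t$, $f_t$ and $\beta^{-t}\phi_t$ are periodic in $t$, for some $\beta>0$. Then the Pontryagin principle holds for every periodic solution of $(P^j_k)$ which satisfies {\rm (H)}.
\end{corollary}
\begin{proof}
Let $h$ be a common period. The matrices and the cones are $h$-periodic, and $\ell_t$, $\rho_t(m)$ can be chosen $h$-periodic. Apply Theorem \ref{th42} to the translation by $1$ on $\mathbb Z/h\mathbb Z$ with the uniform measure, for which the only null set is empty.
\end{proof}

We say that a solution of $(P^j_e)$ is \emph{$\beta$-uniform} if the following conditions hold: the sets $X_t\times U_t$ contain balls of a fixed radius centered at $\hat z_t$, the sequence $(DF_t)$ is bounded, and
$$\sup_t|F_t(\hat z_t+z)-F_t(\hat z_t)-DF_tz|=o(|z|)\qquad(z\to0).$$
This does not imply that $f_t$ is continuous at any point other than $\hat z_t$. For such a solution (H) holds, with $C_t=\R^d$ and $K_t=\{0\}$. The window $[t,t+N)$ is then controllable if and only if the Gramian
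$$W(t,N)=\sum_{\tau=t}^{t+N-1}\Phi(t+N,\tau+1)B_\tau B_\tau^\top\Phi(t+N,\tau+1)^\top$$
is positive definite. We consider the following density condition.
\begin{itemize}
\item[(PD)] For some $N\in\N_*$ and $\varepsilon>0$, the set of the $t$ for which the least eigenvalue of $W(t,N)$ is at least $\varepsilon$ has positive lower density.
\end{itemize}

\begin{corollary}\label{cor44}
Let $(\hat z_t)$ be a $\beta$-uniform solution of $(P^j_e)$.
\begin{itemize}
\item[(a)] Under {\rm (PD)}, the Pontryagin principle holds with $\lambda_0=1$.
\item[(b)] If $(A_t,B_t)$ is almost periodic in the sense of Bohr and each $A_t$ is invertible, the Pontryagin principle holds.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We can take $\ell_t$ and $\rho_t(m)$ independent of $t$. For the dates $t$ in (PD), the controls
$$v_\tau=-B_\tau^\top\Phi(t+N,\tau+1)^\top W(t,N)^{-1}\Phi(t+N,t)\xi$$
lead from $\xi$ to $0$ with a uniform bound. Theorem \ref{th41} applies.

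(b) If no $[0,N)$ is controllable, use Lemma \ref{lem31}. Otherwise some $W(0,N)$ is positive definite. By almost periodicity $W(t,N)$ is as close as we wish to $W(0,N)$ on a set of dates with bounded gaps. So (PD) holds.
\end{proof}

\section{A necessary and sufficient condition for dropping continuity}
In this section the system is (De) and $C_t=\R^d$. We fix bounded sequences $(A_t)$ and $(B_t)$, and we assume that the $A_t$ are invertible with
$$\kappa:=\sup_t\|A_t^{-1}\|<\infty.$$
If $[a,b)$ is controllable, then so is $[a,b')$ for every $b'>b$. We also fix the set $\Delta\subset\N$ of the dates at which $f_t$ may be discontinuous, and we consider two further conditions.
\begin{itemize}
\item[(NC)] No window $[0,T)$ is controllable.
\item[(CW)] There are controllable windows $[a,b)$, disjoint from $\Delta$, with $b$ arbitrarily large.
\end{itemize}

Let $L\ge1$ be an upper bound of $\kappa$ and of all the $\|A_t\|$, $\|B_t\|$, and put $\Lambda=2L^2$. For a unit covector $p$ we set $\Psi_t(p)=pA_t^{-1}/|pA_t^{-1}|$. This is an odd bijection of the unit sphere, and both $\Psi_t$ and $\Psi_t^{-1}$ are $\Lambda$-Lipschitz. Moreover
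\begin{equation}\label{eq51}
|\Psi_t(p)A_tx|\ge|px|/\kappa\qquad(x\in\R^n).
\end{equation}

The next lemma builds two sequences of covectors. In the counterexample, $(q_t)$ will prevent the state from returning to $0$, and $(\pi_t)$ will prevent it from decreasing too fast.

\begin{lemma}\label{lem51}
Suppose that {\rm (NC)}, {\rm (CW)} and {\rm (PD)} all fail. Then there are a set $J\subset\Delta$ with least element $t_*$, positive integers $N_t\to\infty$ $(t\ge t_*)$, unit covectors $q_t,\pi_t$ $(t>t_*)$, and matrices $E_t$ $(t>t_*,\ t\notin\Delta)$ with the following properties.
\begin{itemize}
\item[(i)] If $t>t_*$ and $t\notin\Delta$, then $q_{t+1}=\Psi_t(q_t)$, $\pi_{t+1}=\Psi_t(\pi_t)$, $\|E_t\|\le1/N_t$, and
$$q_{t+1}B_t=q_{t+1}E_t=\pi_{t+1}(B_t-E_t)=0.$$
\item[(ii)] If $t>t_*$ and $t\in\Delta\setminus J$, then $|\pi_{t+1}-\Psi_t(\pi_t)|+|\pi_{t+1}B_t|\le3\Lambda/N_t$.
\item[(iii)] $\liminf_{T}T^{-1}\sum_{t\in J,\,t<T}\log N_t=0$.
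\item[(iv)] If $\Delta$ is finite, then $\pi_t=q_t$ for all $t>t_*$.
\end{itemize}
\end{lemma}
\begin{proof}
Since (NC) and (CW) fail, $\Delta$ is not empty. There is $t_*\in\Delta$ such that no window contained in $(t_*,\infty)\setminus\Delta$ is controllable. Indeed, take $t_*$ large if $\Delta$ is infinite, and $t_*=\max\Delta$ otherwise.

For $c\in\Delta$ with $c\ge t_*$, let $c^+\le\infty$ be the next element of $\Delta$. Call $\{t\in\N:c<t\le c^+\}$ a \emph{segment}. The segments form a partition of $\{t>t_*\}$. If $t>t_*$ and $t\notin\Delta$, then $t$ and $t+1$ lie in the same segment. When $c^+<\infty$, take a unit covector $q_{c^+}$ which vanishes on $R(c+1,c^+)$ (any unit covector if $c^+=c+1$), and transport it backwards along the segment by the $\Psi_t^{-1}$. When $c^+=\infty$, do the same on $[c+1,b)$ and take a limit point as $b\to\infty$. The $q_t$ then satisfy $q_{t+1}=\Psi_t(q_t)$ and $q_{t+1}B_t=0$ for $t>t_*$, $t\notin\Delta$.

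If $\Delta$ is finite, we take $J=\{t_*\}$, $\pi_t=q_t$, $E_t=0$ and $N_t=t+1$. From now on $\Delta$ is infinite.
\vskip1mm
\emph{Weak dates.} For $N\in\N_*$ put $\delta_N=1/(N\Lambda^N)$. Call a date $c$ \emph{$N$-weak} if there are unit covectors $p_c,\dots,p_{c+N}$ with
\begin{equation}\label{eq52}
p_{t+1}=\Psi_t(p_t),\qquad|p_{t+1}B_t|\le\delta_N^2\qquad(c\le t<c+N).
\end{equation}
Suppose that $c$ is not $N$-weak, and let $p$ be a unit covector. The normalized covectors $p\Phi(c+N,t)$ violate \eqref{eq52}, so $|p\Phi(c+N,t+1)B_t|\ge\delta_N^2L^{-N}$ for some $t\in[c,c+N)$. Hence the least eigenvalue of $W(c,N)$ is at least $\delta_N^4L^{-2N}$. Since (PD) fails, the dates which are not $N$-weak have lower density zero.
\vskip1mm
\emph{Blocks.} Given $c\in\Delta$ with $c\ge t_*$, we define a \emph{block of level $N$}. It is a window $[c,c')$ with $c'\in\Delta$, on which we set $N_t=N$. We define $\pi_t$ for $c<t\le c'$, and $E_t$ for $t\in(c,c')\setminus\Delta$, in such a way that the relations of (i) and (ii) hold for $c<t<c'$.

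If $c$ is not $N$-weak, or if $c^+>c+N$, we take $c'=c^+$, $\pi_t=q_t$ and $E_t=0$.

Otherwise we let $c'$ be the largest element of $\Delta$ in $(c,c+N]$, and we take $(p_t)$ as in \eqref{eq52}. On each segment contained in $(c,c']$ there are two possibilities.
\begin{itemize}
\item For some date $t$ of the segment and some sign $\epsilon$, $|p_t-\epsilon q_t|<\delta_N$. Then $|p_t-\epsilon q_t|\le\Lambda^N\delta_N=1/N$ on the whole segment. We take $\pi_t=\epsilon q_t$ and $E_t=0$.
\item On the whole segment, $|p_t\pm q_t|\ge\delta_N$. We take $\pi_t=p_t$. If $t\notin\Delta$ is in the segment, the distance from $p_{t+1}$ to the line $\R q_{t+1}$ is at least $\delta_N/2$. So there is a vector $\zeta$ with $q_{t+1}\zeta=0$, $p_{t+1}\zeta=1$ and $|\zeta|\le2/\delta_N$. We take $E_t=\zeta\,p_{t+1}B_t$, whose norm is at most $2\delta_N\le1/N$.
\end{itemize}
In both cases (i) holds and $|\pi_t-p_t|\le1/N$. For $t\in\Delta\cap(c,c')$, we deduce from \eqref{eq52} that
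$$|\pi_{t+1}-\Psi_t(\pi_t)|+|\pi_{t+1}B_t|\le\frac{1+\Lambda}N+\frac{L+1}N\le\frac{3\Lambda}N.$$

\emph{Counting the blocks.} Consider consecutive blocks of level $N$, with starting dates $c_0<c_1<\cdots$. If $c_i$ is $N$-weak, then $c_{i+2}>c_i+N$ by construction. So at most $2(T/N+1)$ of the $c_i<T$ are $N$-weak. The other $c_i$ have lower density zero. Hence there are arbitrarily large $T$ such that at most $3T/N$ blocks start before $T$. This remains true if we also count finitely many earlier blocks.

We begin at $t_*$ with blocks of level $1$. At level $N$ we choose such a $T=T_N$, larger than $N$ and than the first starting date of this level. We keep the blocks which start before $T_N$, and we continue with blocks of level $N+1$. Let $J$ be the set of all the starting dates. Then $N_t\to\infty$, and (i) and (ii) hold. Finally
$$\sum_{t\in J,\,t<T_N}\log N_t\le3T_N\frac{\log N}N,$$
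which proves (iii).
\end{proof}

\begin{theorem}\label{th52}
Let $(A_t)$ and $(B_t)$ be bounded, with $\kappa=\sup_t\|A_t^{-1}\|<\infty$ and $\ker B_t\ne\{0\}$ for all $t$. Let $\beta>\kappa^2$, $\Delta\subset\N$ and $j\in\{1,2,3\}$. The following assertions are equivalent.
\begin{itemize}
\item[(a)] The Pontryagin principle holds for every $\beta$-uniform solution of every problem $(P^j_e)$ such that $Df_t(\hat z_t)=(A_t,B_t)$ for all $t$, and $f_t$ is continuous near $\hat z_t$ for all $t\notin\Delta$.
\item[(b)] At least one of the conditions {\rm (NC)}, {\rm (CW)}, {\rm (PD)} holds.
\end{itemize}
\end{theorem}
\begin{proof}
The three conditions imply (a) by Lemma \ref{lem31}, Theorem \ref{th32} and Corollary \ref{cor44}, respectively. Suppose that they all fail. With the objects of Lemma \ref{lem51} we build a counterexample in which $X_t=\R^n$, $U_t=\R^d$, $\sigma=0$ and $\hat z_t=0$.
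\vskip1mm
\emph{The problem.} Put $\varepsilon_t=3L\Lambda/N_t$ and $\vartheta_t=\min(1,1/\kappa,\varepsilon_t)$. Define increasing functions $\gamma_t:(0,1]\to(0,1]$ by $\gamma_{t_*+1}(a)=a$ and $\gamma_{t+1}(a)=\vartheta_t\gamma_t(a)^2$. Set $r_{t_*}=1$ and $r_t=\gamma_t(1/t)$ for $t>t_*$. For $z=(x,u)$ let $\chi_t(z)=\min(1,|z|/r_t)$. We write $\sg(a)=1$ if $a\ge0$, and $\sg(a)=-1$ otherwise.

With $y=A_tx+B_tu$, we define $f_t(z)$ as follows.
\begin{itemize}
\item If $t<t_*$, then $f_t(z)=y$.
\item If $t>t_*$ and $t\notin\Delta$, then $f_t(z)=y-\chi_t(z)E_tu$.
\item If $t\ge t_*$ and $t\in\Delta$, we put $h=\varepsilon_t\chi_t(z)|z|$ and
$$y'=y+2h\sg(\pi_{t+1}y)\pi_{t+1}^\top,\qquad f_t(z)=y'+h\sg(q_{t+1}y')q_{t+1}^\top.$$
\end{itemize}
In the last case we have
\begin{equation}\label{eq53}
|q_{t+1}f_t(z)|\ge h,\qquad|\pi_{t+1}f_t(z)|\ge|\pi_{t+1}y|+h.
\end{equation}
Choose $v_*\ne0$ in $\ker B_{t_*}$. We set $\phi_t=0$ for $t<t_*$, $\phi_{t_*}(x,u)=v_*^\top u$, and $\phi_t(x,u)=-\beta^t|x|^2$ for $t>t_*$.

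The mapping $f_t$ is continuous for $t\notin\Delta$. For $t\ge t_*$ we have $|f_t(z)-y|\le3\varepsilon_t\chi_t(z)|z|$. Since $\varepsilon_t\to0$ and each $\chi_t$ tends to $0$ at the origin, this is $o(|z|)$ uniformly in $t$. So the null process has the required Jacobians and satisfies the conditions of $\beta$-uniformity.
\vskip1mm
\emph{The null process is optimal.} Let $(z_t)$ be admissible. If $z_{t_*}=0$, all the $\phi_t(z_t)$ are nonpositive. Suppose that $z_{t_*}\ne0$, and put $a_t=\min(1,|q_tx_t|)$ for $t>t_*$. By \eqref{eq53}, $a_{t_*+1}>0$. We have $a_{t+1}\ge\vartheta_ta_t^2$ for all $t>t_*$. For $t\notin\Delta$ this follows from Lemma \ref{lem51}(i) and \eqref{eq51}. For $t\in\Delta$ it follows from \eqref{eq53}, since $|z_t|\ge a_t$ and $\chi_t(z_t)\ge a_t$. Therefore
$$|z_t|\ge a_t\ge\gamma_t(a_{t_*+1})\ge r_t$$
as soon as $1/t\le a_{t_*+1}$. So $\chi_t(z_t)=1$ for all large $t$.

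Now put $b_t=|\pi_tx_t|$, and let $t$ be large. If $t\notin\Delta$, then $x_{t+1}=A_tx_t+(B_t-E_t)u_t$, so $b_{t+1}\ge b_t/\kappa$. If $t\in\Delta\setminus J$, then Lemma \ref{lem51}(ii), \eqref{eq51} and \eqref{eq53} give
$$b_{t+1}\ge\frac{b_t}\kappa-\frac{3L\Lambda}{N_t}|z_t|+\varepsilon_t|z_t|=\frac{b_t}\kappa.$$
If $t\in J$, then $b_{t+1}\ge\varepsilon_t|z_t|\ge b_t/(\kappa N_t)$, because $L\kappa\ge1$. Moreover $b_t>0$ for arbitrarily large $t$, by \eqref{eq53} if $\Delta$ is infinite and by Lemma \ref{lem51}(iv) otherwise. Hence there is $c>0$ such that, for all large $T$,
$$|x_T|\ge b_T\ge c\,\kappa^{-T}\prod_{t\in J,\,t<T}N_t^{-1}.$$
By Lemma \ref{lem51}(iii) and $\beta>\kappa^2$, the sequence $\beta^T|x_T|^2$ is unbounded. So the partial sums of the criterion tend to $-\infty$. Thus the null process solves $(P^1_e)$, $(P^2_e)$ and $(P^3_e)$.
\vskip1mm
\emph{There is no multiplier.} Applying (WM) at the date $t_*$ to the vector $v_*$, we get $\lambda_0=0$. Then (AE) and (WM) show that $p_T$ vanishes on $R(0,T)$. Since (NC) fails, $R(0,T)=\R^n$ for all large $T$. By (AE), all the $p_t$ vanish. So (a) is false.
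\end{proof}

\begin{remark}
The conditions on $\ker B_t$ and on $\beta$ are used only to prove that (a) implies (b). The first one can always be obtained by adding a zero column to $B_t$, which does not affect (b). When $\Delta=\emptyset$, either (NC) or (CW) holds, in agreement with \cite[Theorem 4.8]{BN}. When $\Delta=\N$, only (NC) and (PD) remain.

For instance, let $n=1$, $d=2$, $A_t=2$ and $\beta>1/4$. Let $B_t=(1,0)$ for $t$ in a nonempty set $G$, and $B_t=(0,0)$ for the other dates. Then continuity can be dropped at all dates, for all $\beta$-uniform solutions, if and only if $G$ has positive lower density.
\end{remark}

In the two final examples the system is (De), $n=d=1$, $X_t=U_t=\R$ and $\sigma=0$.

\begin{example}
\emph{Optimality in finite horizon is not enough.} Take $\phi_t(x,u)=2^{-t}u$ and
$$f_t(x,u)=x+u+\sg(x+u)(x^2+u^2).$$
Since $f_t$ vanishes only at the origin, the null process is the only admissible one with $x_0=x_{h+1}=0$ on the dates $0,\dots,h$. So it solves all the finite-horizon problems of \cite[Theorem 2.1]{BN}. It is constant and satisfies (H). But (AE) and (WM) give $-\lambda_0=p_1=p_2=-\lambda_0/2$, which contradicts (NN). Hence Corollary \ref{cor43} cannot be deduced from the reduction to finite horizon.
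\end{example}

\begin{example}
\emph{The logarithmic moment in Theorem \ref{th42} cannot be weakened.} Let $Z_t\ge1$ be independent random variables with any common law for which $\log Z_t$ is not integrable. Then $\sum_t\mathbb P(\log Z_t>ct)=\infty$ for every $c>0$. So there is a nondecreasing sequence $1\le h_t\to\infty$ with $\sum_t\mathbb P(\log Z_t>th_t)=\infty$. Almost surely, $Z_t>e^{th_t}$ for infinitely many $t$.

Put $r_t=\exp(-\frac14\sum_{\tau<t}h_{\lfloor\tau/2\rfloor})$, so that $r_{t+1}/r_t\to0$ and $r_{2t}\ge e^{-th_t/2}$. Set $\varphi(0)=0$. For $r>0$ set $\varphi(r)=r_{t+1}$, where $t$ is the least index with $r_t\le r$. Then $\varphi$ is nondecreasing, $\varphi(r)\le r$, and $\varphi(r)=o(r)$ at $0$. For any $\beta>0$, take
$$f_t(z)=x+u+\sg(x+u)\varphi(|z|),\qquad\phi_0(z)=u,\qquad\phi_t(z)=-\beta^tZ_t^2x^2\quad(t\ge1).$$
Along the null process, (H) and conditions (i) and (ii) of Theorem \ref{th42} hold, with $\ell_t=3Z_t$ and with $\rho_t(m)$ a measurable function of $Z_t$.

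If $u_0=0$, all the terms of the criterion are nonpositive. If $u_0\ne0$, then $x_1\ne0$ and $|x_{t+1}|\ge\varphi(|x_t|)$, so $|x_t|\ge r_{2t}$ for large $t$. Then $\beta^tZ_t^2x_t^2\ge\beta^te^{th_t}$ infinitely often, and the partial sums tend to $-\infty$. So the null process is almost surely a solution of the three problems. However (AE) and (WM) give $-\lambda_0=p_1=p_2=0$, which contradicts (NN).
\end{example}

\end{document}
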